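# Time-Bounded Cost Problems for Unbounded Parametric Time Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reachability within a time horizon in time Petri nets with closed firing intervals, real-valued parameters, costs, and no bound on the number of tokens.

We first isolate the cause of undecidability. A polyhedral parameter domain has a *race* if a positive lower bound and an upper bound can be arbitrarily small together. Every domain with a race has a subdomain on which the existence of a suitable valuation is undecidable. On every domain without one, the valuations that reach a target within a fixed horizon form a computable finite union of polyhedra.

When all non-zero bounds are at least a fixed fraction of the horizon, we also compute the optimal cost in closed form, as a function of the timing parameters and of the costs themselves, which may have either sign. For nets without upper bounds, with non-negative discrete costs and a fixed non-negative linear cost rate, we compute the optimal cost function with no horizon and no restriction on the timing parameters.

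The proofs use two results on ordinary Petri nets that we establish along the way: the closed convex hull of a reachability set is computable, and it is decidable whether a reachability relation contains cliques of all sizes.

## 1. Introduction

Time Petri nets are a natural model for real-time systems in which work accumulates in buffers, queues or batches. The designer of such a system chooses durations and deadlines, often before prices are known. Two questions follow. Which choices allow a target to be reached by a given date? And how does the least cost of reaching it depend on these choices?

There are two obstacles. With unboundedly many tokens, reachability is undecidable even without parameters [13]. With parameters, it is undecidable even for bounded nets over bounded time, as shown by Lime, Roux and Seidner [18]. Their terminating algorithms therefore assume a bounded net, bounded integer parameters, and a lower bound on the cost of runs. They leave open how to compute the optimal cost as a function of the parameters, and how to treat costs as parameters.

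We show that a time horizon removes the first obstacle, and we determine exactly which parameter domains give rise to the second.

**Related work.** Parametric reachability is undecidable for timed automata [3], also over bounded time; see the survey [4]. Exact synthesis is possible for bounded integer parameters [14]. Optimal costs in bounded time Petri nets are computed in [6], and [18] combines these two techniques.

For unbounded nets, Abdulla and Mayr [1] compute optimal coverability costs in timed-arc nets, which have neither urgency nor parameters. They need non-negative costs and prove undecidability otherwise. The closest precedent for our use of a horizon is [24], where timed reachability for nets with fixed durations is reduced to ordinary Petri net reachability. Without parameters and costs, a similar reduction could start from the integer states of Popova [21]. That case is the easy part of our results, although we have not found it stated.

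Bounding time restores decidability for several problems on timed and hybrid automata [7, 20], and Lemma 5.3 is in the spirit of the run contraction in [7]. Our main external tool is the approximation of Petri net reachability sets by linear sets, due to Leroux [15], in the form given by Guttenberg, Czerwiński and Lasota [9]. Infinite cliques in linear arithmetic are studied in [5], and infinite weakly fair runs of Petri nets in [12]. We need arbitrarily large *finite* cliques, which is a different property: the relation $>$ on $\mathbb N$ has these, but no infinite clique.

**Our contribution.** Section 2 defines the model, with closed intervals, the usual strong single-server semantics, and Presburger-definable targets. No net is assumed bounded.

Section 3 proves that races cause undecidability. Section 4 proves the two results on ordinary Petri nets.

Section 5 answers both open questions of [18] for *separated* valuations, whose non-zero bounds are at least a fixed fraction of the horizon (Theorem 5.4). As a special case, time-bounded reachability in time Petri nets with closed intervals is Ackermann-complete. With rates bounded below by a positive constant, non-negative discrete costs and non-zero bounds kept away from zero, the bounded synthesis problem of [18] is solved without any horizon.

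Section 6 lets bounds tend to zero. It proves that exact time-bounded synthesis is possible on every domain without a race (Theorem 6.7). It also computes the optimal cost function for nets without upper bounds, under the cost assumptions given in the abstract (Theorem 6.8). Section 7 works through an example.

## 2. Parametric cost time Petri nets

### 2.1. Preliminaries

A *polyhedron* is defined by finitely many strict or weak linear inequalities with rational coefficients. A set is *polyhedral* if it is a finite union of polyhedra. For facts on linear programming we refer to [23]. For a finite set $F$ of vectors, $\mathbb N(F)$ and $\mathbb Z(F)$ denote its combinations with natural and integer coefficients.

A *section* is a projection of $R\cap S$, where $R$ is the reachability relation between two control states of a vector addition system with states (VASS) and $S$ is a Presburger set. Sections include the Presburger sets and are effectively closed under union, product, intersection and projection. Their emptiness is an instance of Petri net reachability, hence decidable.

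**Theorem 2.1** ([9, Theorem VI.4]). *Given a section $X\subseteq\mathbb N^d$, one can compute finitely many linear sets $L=b+\mathbb N(F)\subseteq \mathbb N^d$ that cover $X$, each with the following property. If $x\in L$ and $u$ is a combination of all the vectors of $F$ with positive integer coefficients, then $x+nu\in X$ for all large $n$.*

We note two consequences. The property extends to every $x\in b+\mathbb Z(F)$, since $x+nu\in L$ for large $n$. Also, an affine subspace containing $X$ contains $L$, and hence $b+\operatorname{span}F$.

### 2.2. Time Petri nets with costs and parameters

**Definition 2.2.** A *parametric cost time Petri net* consists of:

- a Petri net $(P,T,{}^\bullet(\cdot),(\cdot)^\bullet,m_0)$;
- for each $t\in T$, an interval $I_t=[\alpha_t,\beta_t]$ or $I_t=[\alpha_t,\infty)$, and a discrete cost $\kappa_t$;
- a cost rate $r\cdot\varphi(m)$, where $\varphi$ is a given Presburger-definable map from markings to vectors of natural numbers.

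All the $\alpha_t$, the finite $\beta_t$, the $\kappa_t$ and the entries of $r$ are parameters. We write $\beta_t=\infty$ when there is no upper bound.

Taking $\varphi(m)=(1,m)$ gives linear rates. On a bounded net, every rate function has the above form.

A *timing valuation* $v=(h,\alpha,\beta)$ gives real values to the bounds, with $0\le\alpha_t\le\beta_t$, and to a *horizon* $h\ge0$. A *cost valuation* $w=(\kappa,r)$ is any real vector. A *domain* is a polyhedral set of timing valuations. Constants, shared parameters and initial constraints are all expressed by the domain.

A *move* is a delay or a firing, and firings have duration $0$. A transition $t$ *survives* a delay in marking $m$ if $m\ge{}^\bullet t$. It survives the firing of $u$ from $m$ if $t\ne u$ and $m-{}^\bullet u\ge{}^\bullet t$.

Each transition has a clock, initially $0$. A move of duration $d$ adds $d$ to the clocks of the transitions that survive it and sets the other clocks to $0$. In a *run*, the clock of $t$ never exceeds $\beta_t$, and $t$ fires only when it is enabled and its clock is at least $\alpha_t$. This is the semantics of [18], written with clocks.

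Let $\sigma=t_1\cdots t_n$ be a firing sequence of the underlying net, with markings $m_0,\dots,m_n$. Let $d_i$ be the time spent in $m_i$, and write $d(E)=\sum_{i\in E}d_i$. An *episode* of $t$ is a maximal interval $E=[i,j]$ of indices such that $t$ is enabled in $m_i$ and survives firings $i+1,\dots,j$. It is *fired* if $t_{j+1}=t$. The delays define a run of duration at most $h$ exactly when

$$
d\ge0,\qquad d([0,n])\le h,\qquad d(E)\le\beta_t\ \text{ for episodes of }t,\qquad d(E)\ge\alpha_t\ \text{ for fired episodes of }t. \tag{1}
$$

We call $\sigma$ *feasible* for $v$ if (1) has a solution. The cost of the run is $\sum_i\kappa_{t_i}+\sum_i d_i\,r\cdot\varphi(m_i)$.

### 2.3. Parametric cost problems

Fix a Presburger set $\mathsf{Goal}$ of markings. A run is *successful* if it ends in $\mathsf{Goal}$ and lasts at most $h$. Let $\mathsf{Sol}$ be the set of timing valuations with a successful run. Let $\mathsf{Opt}(v,w)$ be the infimum of the costs of successful runs, with $\inf\emptyset=+\infty$. Given a domain $D$, we consider:

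1. the *existential problem*: is $D\cap\mathsf{Sol}$ non-empty?
2. the *synthesis problem*: compute $D\cap\mathsf{Sol}$;
3. the *cost function problem*: compute $\mathsf{Opt}$ on $D$.

The last one subsumes *bounded synthesis*, which asks for the valuations allowing a cost at most $c_{\max}$, and *optimal synthesis*, which asks for the infimum cost over $D$ and the valuations achieving it.

For an integer $K\ge1$, define

$$
\begin{aligned}
\mathcal A_K&=\{v:\text{ every }\alpha_t\text{ is }0\text{ or at least }h/K\},\\
\mathcal B_K&=\{v:\text{ every }\beta_t\text{ is at least }h/K\},\\
\mathcal S_K&=\{v:\text{ every }\alpha_t\text{ and every }\beta_t\text{ is }0\text{ or at least }h/K\}.
\end{aligned}
$$

The valuations in $\mathcal S_K\subseteq\mathcal A_K$ are called *separated*. Every single valuation belongs to some $\mathcal S_K$. The episodes of a transition are disjoint, so for $v\in\mathcal A_K$ a successful run fires each $t$ with $\alpha_t>0$ at most $K$ times.

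**Definition 2.3.** Let $D$ be a domain on which $h$ is a positive constant. It has a *race* if, for every $\varepsilon>0$, some $v\in D$ satisfies $0<\alpha_t<\varepsilon$ and $\beta_u<\varepsilon$ for some transitions $t,u$, possibly equal.

This property is decidable in linear arithmetic. The domain has no race exactly when $D\subseteq\mathcal A_K\cup\mathcal B_K$ for some $K$.

**Example 2.4.** In the introductory net of [18], a loop with interval $[a,a]$ and cost $2$ runs in parallel with a transition of interval $[2,5]$ that leads to the goal. Until then, the rate is $3$. For $h\ge2$ and $a>0$, the optimal cost is $4+2\lceil2/a\rceil$. This function has finitely many pieces on $a\ge\varepsilon$, and infinitely many on $a>0$.

## 3. Undecidability results

We reduce from halting for non-deterministic two-counter machines whose instructions are increments, blocking decrements and blocking zero tests [19, 18]. Counters and control states become places, and increments and decrements become single transitions. In each reduction, a zero test forces time to pass in a marking where a non-zero counter would forbid it.

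**Proposition 3.1.** *Let $D$ have a race. There are a domain $D'\subseteq D$ and two of its intervals $I_t,I_u$ such that the existential problem on $D'$ is undecidable for nets in which every transition has interval $I_t$ or $I_u$.*

*Proof.* By the pigeonhole principle, there are $t,u$ and a polyhedron $D_0\subseteq D\cap\{\alpha_t>0\}$ whose image under $v\mapsto(\alpha_t,\beta_u)$ has the origin in its closure. This image is a polyhedron. If it contains $(a,b)$, it therefore contains $\lambda(a,b)$ for all $0<\lambda\le1$. Choose an integer $c\ge 1$ with $ca>b$, and let $D'=\{v\in D: c\alpha_t>\beta_u\}$. On $D'$, the bound $\alpha_t$ takes arbitrarily small values.

All transitions get interval $I_t$, except the *traps* below. A zero test moves the control token to a place $\mathit{test}$ and starts a chain of $c$ transitions. The last of them also consumes $\mathit{test}$ and marks the next control state. A trap with interval $I_u$ consumes $\mathit{test}$ and one token of the tested counter. The goal is to mark the halting state.

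The chain takes at least $c\alpha_t>\beta_u$. If the counter is non-zero, the trap must fire first and the control token is lost. So a successful run simulates a halting computation. Conversely, a halting computation of $n$ instructions is simulated in time at most $n(c+1)\alpha_t$, which is at most $h$ for some $v\in D'$. ∎

The same construction works without parameters, using the intervals $(0,\infty)$ and $[0,0]$. This is why we require closed intervals.

When cost rates are present, either kind of small bound is enough for undecidability.

**Proposition 3.2.** *Take zero discrete costs and a fixed non-negative Presburger-definable rate, given with the net. It is undecidable whether some $v\in D$ has a successful run of cost at most $c_{\max}$, both (a) for nets without upper bounds, and (b) for domains $D\subseteq\mathcal A_2$.*

*Proof.* In both cases a zero test consists of two transitions, which enter and leave a test place.

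(a) Give every transition the interval $[a,\infty)$ with $a>0$, and let $h=1$ and $c_{\max}=0$. The rate is $1$ if a test place is marked while its counter is non-zero, and $0$ otherwise. Each test takes positive time, so a run of cost $0$ makes only correct tests. A halting computation fits in the horizon when $a$ is small.

(b) Let $h=2$, $0<b\le1$ and $c_{\max}=1$. Each transition of the machine has interval $[0,b]$ and adds a token to a place $\mathit{count}$. Each test place has a trap as above, with interval $[0,0]$.

Add two independent one-shot transitions. The first has interval $[1,1]$ and marks $\mathit{bell}$. The second has interval $[1+b,\infty)$ and marks $\mathit{done}$. A transition with interval $[0,0]$ consumes $\mathit{halt}$ and $\mathit{bell}$ and marks $\mathit{pay}$. Two further traps with interval $[0,0]$ consume $\mathit{halt}$ alone and $\mathit{bell}$ alone. The goal is to mark $\mathit{pay}$ and $\mathit{done}$. The rate is $m(\mathit{count})$ when $\mathit{pay}$ is marked, and $0$ otherwise.

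In a successful run, $\mathit{halt}$ and $\mathit{pay}$ become marked at time exactly $1$. If the machine has made $n$ steps, then $nb\ge1$, and the cost is at least $nb$. A cost at most $1$ thus forces every step to last exactly $b>0$. No trap can then be enabled during a test, so all tests are correct. Conversely, a halting computation of $n$ steps gives cost $1$ for $b=1/n$. ∎

## 4. Two computations on reachability sets

### 4.1. Convex hulls

**Proposition 4.1.** *Given a section $X\subseteq\mathbb N^d$, one can compute finite sets $X_0\subseteq X$ and $R\subseteq\mathbb N^d$ such that, for every real linear form $\psi$,*

$$
\inf_X\psi=\begin{cases}-\infty&\text{if }\psi(u)<0\text{ for some }u\in R,\\ \min_{X_0}\psi&\text{otherwise.}\end{cases}
$$

*Equivalently, the closed convex hull of $X$ is $\operatorname{conv}X_0+\operatorname{cone}R$.*

*Proof.* Apply Theorem 2.1, and let $R$ be the union of the sets $F$. Suppose $\psi(u)<0$ with $u\in F$. For a large integer $k$, the vector $u'=ku+\sum_{f\in F}f$ has $\psi(u')<0$. Since $b+nu'\in X$ for large $n$, the infimum is $-\infty$.

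Now write $C=\operatorname{cone}R=\{z:Az\ge0\}$ with $A$ an integer matrix. The set $AX$ is bounded below, because $X$ lies in finitely many translates of $C$. As long as possible, pick

$$x_{n+1}\in X\setminus(\{x_1,\dots,x_n\}+C).$$

This set is a section, so each step is effective. We have $Ax_i\not\le Ax_j$ for $i<j$, so the process stops by Dickson's lemma. The chosen points form a set $X_0$ with $X\subseteq X_0+C$, which gives the second case. ∎

### 4.2. Cliques

An *$N$-clique* of a binary relation $X$ is a sequence $x_1,\dots,x_N$, with repetitions allowed, such that $(x_i,x_j)\in X$ for all $i<j$. We start with homogeneous linear relations.

**Lemma 4.2.** *Let $f_k,g_k$ $(k\in I)$ be finitely many rational linear forms on $\mathbb R^d$, and let $J\subseteq I$. It is decidable whether the relation*

$$f_k(x)+g_k(y)\ge0\quad(k\in I),\qquad\text{strictly for }k\in J,$$

*has cliques of all sizes.*

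*Proof.* We use induction on $|I|$. If $J=\emptyset$, the zero sequence is a clique. Otherwise, we decide in linear arithmetic whether some vector $u$ satisfies one of the following:

- (↑) all pairs $(g_k(u),f_k(u))$ are lexicographically non-negative, and one is non-zero;
- (↓) all pairs $(f_k(u),g_k(u))$ are lexicographically non-negative, and one is non-zero;
- (=) all numbers $f_k(u)+g_k(u)$ are non-negative, and one is non-zero.

Suppose so. For large $\lambda$, take $x_i=\lambda^iu$, $x_i=\lambda^{-i}u$ or $x_i=u$, respectively. This sequence satisfies all the weak inequalities for $i<j$. It satisfies strictly those in the non-empty set $I'$ of indices whose pair or number is non-zero. Adding a large multiple of it to a finite clique enforces the constraints in $I'$ and preserves the others. We may therefore delete $I'$ and apply induction.

Suppose now that no such $u$ exists. We show that, in every long enough clique $x_1,\dots,x_N$ of the weak inequalities, some pair makes them all tight. The answer is then negative.

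Pass to the quotient by the common kernel of all the $f_k$ and $g_k$, so that this kernel is $\{0\}$. Below, $c$ denotes positive constants that depend only on the forms. We use Hoffman's bound [11]: the distance from a point to a closed polyhedral cone is at most a constant times its largest violation of a defining inequality.

*Step 1: a decreasing chain of cones.* Define

$$G_0=\{u: g_k(u)\ge0\text{ for all }k\},\qquad I_p=\{k:g_k\text{ vanishes on }G_p\},$$

$$G_{p+1}=\{u\in G_0:f_k(u)\ge0\text{ for all }k\in I_p\}.$$

The cones decrease and the sets $I_p$ increase, so $I_p=I_{p+1}$ for some $p\le|I|$. A non-zero point in the relative interior of $G_{p+1}$ would satisfy (↑). Hence $G_e=\{0\}$ for $e=|I|+1$.

*Step 2: the points have comparable norms.* Fix $i$. We claim that

$$\operatorname{dist}(x_j,G_p)\le c\|x_i\|\qquad\text{for }i<j\le N-p,\ p\le e.$$

For $p=0$, this follows from $g_k(x_j)\ge-f_k(x_i)$. If it holds for $p$, then for $k\in I_p$ and $i<j\le N-p-1$ we get

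$$f_k(x_j)\ge-g_k(x_{j+1})\ge-c\|x_i\|,$$

and Hoffman's bound gives the claim for $p+1$.

Thus $\|x_j\|\le c\|x_i\|$ for $i<j\le N-e$. The absence of (↓) gives the symmetric statement. Call an index $i$ *inner* if $e<i\le N-e$. Then $\|x_j\|\le c\|x_i\|$ for all inner $i,j$.

*Step 3: packing.* Let $H=\{u:(f_k+g_k)(u)\ge0\text{ for all }k\}$. As (=) fails, all the forms $f_k+g_k$ vanish on $H$. So $H$ is a subspace, and translating the clique by a vector of $H$ changes no value $f_k(x_i)+g_k(x_j)$.

Let $\delta$ be the least distance from an inner point to $H$, and translate so that some inner point has norm $\delta$. By Step 2, all inner points then have norm at most $c\delta$. If $\delta=0$, they are all zero and we are done. Otherwise, for inner $i<j$,

$$(f_k+g_k)(x_i)\ge g_k(x_i-x_j)\ge-c\|x_i-x_j\|.$$

By Hoffman's bound, $\delta\le\operatorname{dist}(x_i,H)\le c\|x_i-x_j\|$. The inner points are therefore $\delta/c$ apart in a ball of radius $c\delta$. Their number is bounded independently of $\delta$, and so is $N$. ∎

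**Proposition 4.3.** *It is decidable whether a section $X\subseteq\mathbb N^d\times\mathbb N^d$ has cliques of all sizes.*

*Proof.* We use induction on the dimension of an affine subspace containing $X$. Apply Theorem 2.1. By Ramsey's theorem, $X$ has cliques of all sizes if and only if $X\cap L$ does for one of the sets $L=b+\mathbb N(F)$. We examine each $L$ in turn.

If $L$ has a $3$-clique, then

$$(x_2,x_2)=(x_1,x_2)-(x_1,x_3)+(x_2,x_3)\in b+\mathbb Z(F).$$

So we discard $L$ unless $b+\mathbb Z(F)$ contains a point $(x,x)$. Let $V=\operatorname{span}F$, and write the relative interior of $\operatorname{cone}F$ as

$$O=\{z\in V:\psi_k(z)>0\text{ for }k\in J\},$$

with integer forms $\psi_k$. Lemma 4.2 decides whether $O$ has cliques of all sizes.

If it does, take a rational $N$-clique $u_1,\dots,u_N$ of $O$. After scaling, each $(u_i,u_j)$ is a combination of all of $F$ with positive integer coefficients. By Theorem 2.1, the points $x+nu_i$ form an $N$-clique of $X$ for large $n$. The answer is positive.

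If it does not, find $N$ such that $O$ has no $N$-clique. Consider the linear program that maximises $\lambda$, over real $x_1,\dots,x_N$, subject to

$$(x_i,x_j)-b\in V,\qquad\psi_k\big((x_i,x_j)-b\big)\ge\lambda\qquad(i<j,\ k\in J).$$

It is feasible, with $x_i=x$. It is bounded, since a recession direction with $\lambda>0$ would be an $N$-clique of $O$. Let $\lambda^*$ be its value.

Every $N$-clique of $L$ then has a pair $z$ with $\psi_k(z-b)=\ell$ for some $k\in J$ and some integer $0\le\ell\le\lambda^*$. By Ramsey's theorem, $X\cap L$ has cliques of all sizes if and only if one of the finitely many sections $X\cap L\cap\{\psi_k(z-b)=\ell\}$ does. Each lies in a proper affine subspace of $b+V$, so the induction hypothesis applies. ∎

## 5. Computing the optimal cost function

### 5.1. Skeletons

Split the timing valuations into finitely many *cells*, according to which bounds are zero. Within a cell, call $t$ *fast* if $\alpha_t=0$, *slow* if $\alpha_t>0$, and *immediate* if $\beta_t=0$. Every skeleton below is relative to a cell.

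The *survivors* of a sequence of moves are the transitions that are enabled at its start and survive all its moves. They depend only on the starting marking and the firings. A *$U$-round* is a sequence of firings of fast transitions that has survivors exactly $U$ and visits a marking enabling no immediate transition. A concatenation of $U$-rounds is again a $U$-round.

A *skeleton* $\pi$ is a word of *blocks*, of the following four kinds.

| Block | Realised by |
|---|---|
| $\mathsf{wait}(U)$ | no firing, in a marking that enables exactly $U$ |
| $\mathsf{fire}(u,U)$ | one firing of $u$, with survivors exactly $U$ |
| $\mathsf{burst}(U)$ | zero or more firings of fast transitions, with survivors exactly $U$ |
| $\mathsf{flow}(U)$ | one or more $U$-rounds |

A *realisation* of $\pi$ is a firing sequence from $m_0$ to $\mathsf{Goal}$, cut into pieces that realise the successive blocks. We call $\pi$ *realisable* if, for every $N$, it has a realisation with at least $N$ rounds in every flow.

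Give block $l$ a duration $\delta_l\ge0$, with $\delta_l=0$ for $\mathsf{fire}$ and $\mathsf{burst}$ blocks, and let $U_l$ be its set. Define *ages* by $a_0(t)=0$ and

$$a_l(t)=\begin{cases}a_{l-1}(t)+\delta_l&\text{if }t\in U_l,\\0&\text{otherwise.}\end{cases}$$

Let $\Delta_\pi$ be the polyhedron of pairs $(v,\delta)$ such that $v$ is in the cell and

$$\sum_l\delta_l\le h,\qquad a_l(t)\le\beta_t\ \text{ for all }l,t,\qquad a_{l-1}(u)\ge\alpha_u\ \text{ when block }l\text{ is }\mathsf{fire}(u,U_l).$$

We write $Q_\pi$ for its projection on $v$.

**Lemma 5.1.** *For each block other than a flow, and for $U$-rounds, the set of triples $(m,y,m')$ such that a realisation with Parikh vector $y$ leads from $m$ to $m'$ is effectively a section.*

*Proof.* The claim is immediate for $\mathsf{wait}$ and $\mathsf{fire}$. All of $U$ survives a firing of $u$ exactly when $u\notin U$ and the marking satisfies a lower bound. So the sequences of fast transitions that $U$ survives are the runs of a VASS.

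For the survivors to be exactly $U$, every other transition must be initially disabled or fail to survive one firing. This singles out at most $|T|$ firings, and a round singles out one more marking. Each is subject to a Presburger condition. Cutting at these positions gives a positive existential formula over sections. ∎

**Lemma 5.2.** *Let $(v,\delta)\in\Delta_\pi$.*

1. *If $\pi$ has no flow, every realisation becomes a successful run when $\delta_l$ is spent in each wait $l$.*
2. *If $\pi$ is realisable, then $v\in\mathsf{Sol}$.*

*Proof.* (1) By induction on $l$, the clocks after block $l$ equal the ages $a_l$. Firings within bursts need no delay, and $\Delta_\pi$ states all the other conditions on a run.

(2) Choose $N\ge1$ with $h/N\le\beta_t$ for all non-immediate $t$. Take a realisation with at least $2N+1$ rounds in every flow. In flow $l$, spend $\delta_l/N$ in each of the rounds $2,4,\dots,2N$, at a marking enabling no immediate transition.

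The clocks of $U_l$ increase by $\delta_l$. Every other clock is zero at some point of every round. So it accumulates at most one of these delays, none if the transition is immediate, and it is zero at the end of the flow. All upper bounds are respected, and the clocks after each block again equal the ages. ∎

### 5.2. Separated valuations

**Lemma 5.3.** *If $v\in\mathcal S_K$, every vertex of the polytope (1) has at most $K|T|+1$ non-zero coordinates.*

*Proof.* Assume $h>0$, since otherwise $d=0$. At a vertex $d$, the tight constraints, restricted to the support of $d$, have rank equal to the size of that support. A tight constraint with right-hand side $0$ involves no coordinate of the support.

Every other tight constraint is the horizon constraint or concerns an episode with $d(E)\ge h/K$. Each transition has at most $K$ such episodes, and each episode contributes one linear form. ∎

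**Theorem 5.4.** *Given a net, $\mathsf{Goal}$ and $K$, one can compute finitely many pairs $(Q_i,f_i)$ and $(Q'_j,g_j)$, where $Q_i,Q'_j$ are polyhedra and $f_i,g_j$ are polynomials with rational coefficients, affine in $v$ and linear in $w$, such that for all $v\in\mathcal S_K$ and all real $w$,*

$$
\mathsf{Opt}(v,w)=\begin{cases}-\infty&\text{if }v\in Q'_j\text{ and }g_j(v,w)<0\text{ for some }j,\\ \min\{f_i(v,w):v\in Q_i\}&\text{otherwise.}\end{cases}
$$

*With each $i$ come one firing sequence and delays linear in $v$. They form a successful run of cost $f_i(v,w)$ for every $v\in Q_i$.*

*Proof.* Let $\Pi$ be the finite set of flow-free skeletons of length at most $4K|T|+3$, over all cells. For $\pi\in\Pi$, let $X_\pi$ be the set of vectors $x=(y,(z_l)_l)$ arising from realisations of $\pi$. Here $y$ is the Parikh vector and $z_l$ is the value of $\varphi$ at wait $l$. By Lemma 5.1, $X_\pi$ is a section.

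By Lemma 5.2(1), any $x\in X_\pi$ and $(v,\delta)\in\Delta_\pi$ give a successful run of cost

$$c(w,\delta,x)=\kappa\cdot y+\sum_l\delta_l\,r\cdot z_l .$$

Conversely, consider a successful run for $v\in\mathcal S_K$. Its cost is affine in its delays, so we can move the delays to a vertex of (1) without increasing the cost. The run then has at most $K|T|+1$ positive delays and at most $K|T|$ slow firings. These, and the bursts between them, realise some $\pi\in\Pi$. Clocks equal ages, so the durations satisfy $\Delta_\pi$. Therefore

$$\mathsf{Opt}(v,w)=\min_{\pi\in\Pi}\ \inf_{x\in X_\pi}\ \inf_{\delta:(v,\delta)\in\Delta_\pi}c(w,\delta,x).$$

For fixed $v$, the innermost infimum is over a polytope with a fixed constraint matrix and a right-hand side linear in $v$. Its vertices are among the points $Mv$, for finitely many computable rational matrices $M$, one per basis. Put $Q_{\pi,M}=\{v:(v,Mv)\in\Delta_\pi\}$. Then

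$$\mathsf{Opt}(v,w)=\min_{(\pi,M):\,v\in Q_{\pi,M}}\ \inf_{x\in X_\pi}c(w,Mv,x).$$

The function $c(w,Mv,\cdot)$ is linear. Apply Proposition 4.1 to $X_\pi$. The pairs $(Q_{\pi,M},\,c(w,Mv,x))$ with $x\in X_0$ are the $(Q_i,f_i)$, and those with $x\in R$ are the $(Q'_j,g_j)$. A realisation for each $x\in X_0$ is found by enumeration. ∎

**Corollary 5.5.**

1. *For time Petri nets with closed rational intervals, reachability of a marking within a given time is Ackermann-complete.*
2. *On domains $D\subseteq\mathcal S_K$, bounded and optimal synthesis are effectively solvable. The solution sets are polyhedral for fixed rational costs, and semi-algebraic when costs are parameters.*
3. *Suppose that costs are fixed and rational, discrete costs are non-negative, all rates are at least $r_{\min}>0$, and all non-zero bounds in $D$ are at least $\varepsilon>0$. Then bounded synthesis is solvable with no horizon. So is optimal synthesis, provided that $\mathsf{Goal}$ is reachable for some valuation in $D$.*

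*Proof.* (1) The valuation lies in $\mathcal S_K$ for some $K$ at most exponential in the input size. It suffices to test $v\in Q_\pi$ and $X_\pi\ne\emptyset$ for each $\pi\in\Pi$. This is an elementary reduction to Petri net reachability, which has Ackermannian complexity [17]. Hardness follows from [8, 16], taking all intervals to be $[0,\infty)$.

(2) Apply quantifier elimination, for linear arithmetic or for real closed fields, to the formula of Theorem 5.4. A finite value of $\mathsf{Opt}(v,w)$ is always attained.

(3) A run of cost at most $c_{\max}$ lasts at most $h=c_{\max}/r_{\min}$, so (2) applies with $K\ge h/\varepsilon$. For optimal synthesis, increase $c_{\max}$ until the solution set is non-empty. ∎

Non-zero integers are at least $1$, so restricting the formulas to integer points also covers integer parameters, with no upper bound on their values. Proposition 3.2 shows that neither half of the separation hypothesis can be dropped from Corollary 5.5(2).

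## 6. Letting bounds tend to zero

### 6.1. Small upper bounds

On $\mathcal A_K$, deadlines may be arbitrarily short, and the number of delays in a run cannot be bounded. Algorithm 1 accounts for this by using flows.

**Algorithm 1.** Synthesis on $\mathcal A_K$.

1. $\mathsf{Poly}\leftarrow\emptyset$
2. **while** $(\mathcal A_K\setminus\mathsf{Poly})\cap\mathsf{Sol}\ne\emptyset$ **do**
3. &emsp;take the next skeleton $\pi$ in an enumeration of all skeletons of all cells
4. &emsp;**if** $\pi$ is realisable **then** $\mathsf{Poly}\leftarrow\mathsf{Poly}\cup(Q_\pi\cap\mathcal A_K)$
5. **return** $\mathsf{Poly}$

The next three lemmas show that the tests in lines 4 and 2 are effective and that the loop stops.

**Lemma 6.1.** *Realisability of a skeleton is decidable.*

*Proof.* Let $R_U$ be the relation between the first and last markings of a $U$-round. It is a transitive section. Let $Y$ be the section of tuples $z=(z_0,\dots,z_s)$ of markings such that $z_0=m_0$, $z_s\in\mathsf{Goal}$, and every non-flow block $l$ can lead from $z_{l-1}$ to $z_l$.

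Consider tuples $(z,x)$, where $x$ contains one marking $x_l$ for each flow $l$. Relate $(z,x)$ to $(z',x')$ when $z=z'\in Y$ and, for every flow $l$,

$$z_{l-1}\ R_{U_l}\ x_l\ R_{U_l}\ x'_l\ R_{U_l}\ z_l .$$

This relation is a section. By transitivity, for $N\ge2$ it has an $N$-clique exactly when $\pi$ has a realisation with at least $N+1$ rounds in every flow. Apply Proposition 4.3. ∎

**Lemma 6.2.** *The existential problem is decidable on domains $D\subseteq\mathcal A_K$.*

*Proof.* We may assume that $D$ lies in one cell. We compute a finite set of rational valuations in $D$ such that every sequence feasible somewhere in $D$ is feasible at one of them. Each is separated for some $K'$, so Theorem 5.4 then decides the problem.

Introduce dates $\tau_0,\dots,\tau_{n+1}$ with $d_i=\tau_{i+1}-\tau_i$. Then (1) is a system of difference constraints. It is feasible exactly when every simple cycle of its constraint graph has non-negative weight. A sequence feasible somewhere in $D$ fires each slow transition at most $K$ times. Its cycle conditions therefore have the form

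$$\eta h+\sum_{t:\,0<\beta_t<\infty}b_t\beta_t\ \ge\ \sum_{t\text{ slow}}a_t\alpha_t,\qquad \eta\in\{0,1\},\quad a_t\in\{0,\dots,K\},\quad b_t\in\mathbb N. \tag{2}$$

Build a tree whose nodes are lists of inequalities of the form (2), with the empty list as root. If the inequalities of a node have a common solution in $D$, choose a rational one, $v$. Create a child for each inequality (2) that $v$ violates, by appending it to the list. There are finitely many children, because the $\beta_t$ in (2) are positive.

Along a branch, each inequality is violated by a point that satisfies all earlier ones. So it cannot have the same $(\eta,a)$ as an earlier one together with a componentwise larger or equal $b$. By Dickson's lemma every branch is finite, and by König's lemma so is the tree.

Now let $\sigma$ be feasible somewhere in $D$. Start at the root. While $\sigma$ is infeasible at the chosen point, move to a child given by a violated cycle condition of $\sigma$. Every list visited has a solution in $D$, so the walk ends at a chosen point where $\sigma$ is feasible. ∎

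The next proof follows the pattern of the ideal decomposition for the subword order [2].

**Lemma 6.3.** *Finitely many realisable skeletons $\pi$ suffice for their sets $Q_\pi$ to cover $\mathsf{Sol}\cap\mathcal A_K$.*

*Proof.* Suppose this fails in some cell. Enumerate its realisable skeletons, and pick $v_n\in\mathsf{Sol}\cap\mathcal A_K$ in the cell, outside the sets $Q_\pi$ of the first $n$ of them. Let $\rho_n$ be a successful run for $v_n$, with delays of length zero omitted. We shall find a realisable $\pi$ with $v_n\in Q_\pi$ for infinitely many $n$, which is a contradiction. We pass to subsequences freely.

Call a firing *pinned* if it fires a slow transition or starts a fired episode of a slow transition. Each $\rho_n$ has at most $2K|T|$ pinned firings. We may assume that they realise the same sequence of $\mathsf{fire}$ blocks for all $n$. The fragments between them fire only fast transitions.

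*Claim.* Let $\theta_n$ be a fragment of $\rho_n$ that fires only fast transitions. Along a subsequence, the $\theta_n$ can be cut into pieces that realise one fixed word of waits, bursts and flows. Waits are single delays, bursts contain no delay, and the number of rounds in each flow tends to infinity with $n$.

We may assume that all $\theta_n$ have the same survivors $U$, and we use induction on $|T\setminus U|$. Repeatedly cut from $\theta_n$ the shortest prefix that contains a delay and has survivors exactly $U$. Each such prefix is a $U$-round, since time passes only in markings that enable no immediate transition.

If the number of prefixes is unbounded, a subsequence realises $\mathsf{flow}(U)$, with the remainder joined to the last round. Otherwise we may assume that this number is constant. The last move of each prefix is a wait or a burst of one firing. The rest of that prefix either contains no delay or has a set of survivors strictly larger than $U$, and the same holds for the final remainder. Along a subsequence, each of these parts is a fixed burst or is covered by the induction hypothesis. This proves the claim.

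Applying the claim to each fragment gives a skeleton $\pi$, which the runs $\rho_n$ show to be realisable. Let $\delta$ list the actual durations of the pieces of $\rho_n$. By induction on the blocks, each age is at most the actual clock, so the upper bounds in $\Delta_\pi$ hold.

A fired episode of a slow transition $u$ starts at the beginning of the run or at a pinned firing, and it ends at a pinned firing. It thus consists of whole blocks, all of which $u$ survives. The age of $u$ is then at least the duration of the episode, and so at least $\alpha_u$. Hence $(v_n,\delta)\in\Delta_\pi$. ∎

**Proposition 6.4.** *Algorithm 1 is effective, terminates, and returns $\mathsf{Sol}\cap\mathcal A_K$ as a polyhedral set.*

*Proof.* Its tests are effective by Lemmas 6.1 and 6.2. Lemma 5.2(2) gives the invariant $\mathsf{Poly}\subseteq\mathsf{Sol}$, and the exit condition gives completeness. Termination follows from Lemma 6.3. ∎

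### 6.2. Small lower bounds

On $\mathcal B_K$, slow transitions may fire arbitrarily often. We show that finitely many firing sequences nevertheless account for all solutions. We use a form of the method of Valk and Jantzen [25].

**Lemma 6.5.** *Let $\Gamma$ be finite. Suppose each member $s$ of a recursively enumerable set has a computable, finite, downward-closed set $V(s)\subseteq\Gamma\times\mathbb N^d$. Suppose also that, given $s_1,\dots,s_n$, one can decide whether some $s$ has $V(s_i)\not\subseteq V(s)$ for all $i$. Then one can compute $s_1,\dots,s_n$ such that every $V(s)$ contains some $V(s_i)$.*

*Proof.* Keep adding such an $s$ while one exists. Finite downward-closed subsets of $\Gamma\times\mathbb N^d$ are well-quasi-ordered by inclusion, by the lemmas of Dickson and Higman [10]. So the process stops. ∎

The start of an episode cannot be recognised without zero tests, so we under-approximate fired episodes. A *watching* of $\sigma=t_1\cdots t_n$ is a sequence of sets $W_0,\dots,W_n$ of transitions such that:

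- every transition of $W_i$ is enabled in $m_i$;
- $t_j\in W_{j-1}$;
- every $t\in W_{j-1}\setminus\{t_j\}$ survives firing $j$ and belongs to $W_j$.

The *window* of firing $j$ is the largest interval $[i,j-1]$ such that $t_j$ belongs to $W_i,\dots,W_{j-1}$ and is not among $t_{i+1},\dots,t_{j-1}$. It is a non-empty final part of the episode fired at step $j$. If we watch each transition exactly during its fired episodes, the windows equal those episodes. A watching imposes only lower bounds on markings, so a VASS can check it.

**Proposition 6.6.** *The set $\mathsf{Sol}\cap\mathcal B_K$ is polyhedral and computable.*

*Proof.* An *annotated sequence* $s$ consists of a firing sequence from $m_0$ to $\mathsf{Goal}$, a watching, and, for each $t$ with finite $\beta_t$, a partition of $[0,n]$ into at most $2K$ intervals called *sectors*. No episode of $t$ may cross a boundary between its sectors. A sector consisting of one index at which $t$ is disabled may be declared *exempt*.

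The *system* of $s$ is obtained from (1) by imposing the lower bounds on windows and the upper bounds on non-exempt sectors. It implies (1).

Conversely, every successful run for $v\in\mathcal B_K$ satisfies the system of some annotation. Watch the fired episodes. For each $t$, start from the partition into episodes and exempt singletons. Merge two adjacent sectors whenever their total duration is at most $\beta_t$. At the end, any two adjacent sectors together last more than $h/K$, so there are fewer than $2K$ sectors.

Encode annotated sequences as words over a finite alphabet. Apart from lower bounds on markings, their validity involves only a bounded number of Presburger conditions, at sector boundaries and exempt indices. As in Lemma 5.1, we can therefore decide whether a given regular language contains an annotated sequence.

Use dates $\tau_0,\dots,\tau_{n+1}$ as before. The *terminals* are the positions $0$ and $n+1$, and the positions $i$ and $j$ of every sector $[i,j-1]$. The *type* of $s$ records the number of terminals and, for each non-exempt sector, its transition and the ranks of its two terminals. There are finitely many types, and we treat each separately.

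Let $i<j$ be the terminals of ranks $p<q$. Put $(p,q,x)$ in $V(s)$ if $[i,j-1]$ contains a family of pairwise disjoint windows, of which $x_t$ belong to $t$ for each $t$. The set $V(s)$ is finite and downward closed. For fixed $(p,q,x)$, membership is a regular property of $s$: an automaton guesses the windows and counts them. So Lemma 6.5 applies.

The system of $s$ is feasible exactly when the terminals can be given dates that satisfy the horizon constraint, the sector constraints, and

$$\tau_j-\tau_i\ge x\cdot\alpha\qquad\text{for all }(p,q,x)\in V(s).$$

These conditions are clearly necessary. For sufficiency, give each position $l$ the largest value $\tau_i+x\cdot\alpha$, over all terminals $i\le l$ and all families of disjoint windows in $[i,l-1]$ with count vector $x$. This agrees with the given dates on terminals, is non-decreasing, and satisfies every window constraint.

Hence, if $s'$ and $s$ have the same type and $V(s')\subseteq V(s)$, the system of $s'$ is feasible whenever that of $s$ is. Lemma 6.5 thus yields finitely many annotated sequences that account for all of $\mathsf{Sol}\cap\mathcal B_K$. Project their systems on $v$ and intersect with $\mathcal B_K$. ∎

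We can now state the dichotomy.

**Theorem 6.7.** *Let $D$ be a domain with a fixed positive horizon.*

1. *If $D$ has no race, then for every net and every Presburger goal, $D\cap\mathsf{Sol}$ is a computable finite union of polyhedra.*
2. *If $D$ has a race, then on some subdomain of $D$ the existential problem is undecidable, even for nets that use only two of its intervals.*

*Proof.* For (1), find $K$ with $D\subseteq\mathcal A_K\cup\mathcal B_K$ and apply Propositions 6.4 and 6.6. Item (2) is Proposition 3.1. ∎

Item (1) also covers a bound on the total discrete cost, for fixed integer costs of either sign. Count the firings of each transition in a new place and put the bound in $\mathsf{Goal}$. By Proposition 3.2, it does not extend to arbitrary Presburger-definable rates.

### 6.3. Nets without upper bounds

When transitions have only minimum durations and the rate is linear, neither a horizon nor separation is needed.

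**Theorem 6.8.** *Consider a net with intervals $[\alpha_t,\infty)$ and rate $\operatorname{rate}(m)=r_0+\sum_pr_p\,m(p)$, with fixed coefficients in $\mathbb N$. One can compute finitely many vectors $y_i\in\mathbb N^T$ and finite sets $V_i\subseteq\mathbb N^T$ such that, for all real $\alpha\ge0$ and $\kappa\ge0$, the least cost of reaching $\mathsf{Goal}$, with no horizon, is*

$$\min_i\Big(\kappa\cdot y_i+\max_{x\in V_i}x\cdot\alpha\Big).$$

*Proof.* Let $s$ be a watched firing sequence to $\mathsf{Goal}$, with Parikh vector $y(s)$ and windows $E_1,\dots,E_n$. The delays $d\ge0$ with $d(E_j)\ge\alpha_{t_j}$ define runs, and every run to $\mathsf{Goal}$ arises from some $s$ in this way. By linear programming duality, the least continuous cost for $s$ is

$$\max\Big\{\sum_j\lambda_j\alpha_{t_j}\ :\ \lambda\ge0,\ \sum_{j:\,i\in E_j}\lambda_j\le\operatorname{rate}(m_i)\text{ for all }i\Big\}.$$

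The constraint matrix is an interval matrix, hence totally unimodular, so $\lambda$ may be taken integral. Let $V'(s)$ be the set of vectors $x$ with $x_t=\sum_{j:t_j=t}\lambda_j$, for integral feasible $\lambda$. It is finite and downward closed. The least cost for $s$ is

$$\kappa\cdot y(s)+\max_{x\in V'(s)}x\cdot\alpha.$$

Let $V(s)$ be the disjoint union of $V'(s)$ and $\{y\in\mathbb N^T:y\le y(s)\}$. The least cost is monotone in $V(s)$, so it remains to check the hypothesis of Lemma 6.5.

Given $s_1,\dots,s_k$, let $N$ bound the coordinate sums of the vectors in the sets $V(s_i)$. Label each index $l$ of $s$ by $\min(\operatorname{rate}(m_l),N)$. Whether one of those vectors belongs to $V(s)$ is a regular property of the labelled word, since an automaton need only guess at most $N$ windows, counted with multiplicity.

The labelled words are generated by a VASS with one zero-tested counter. It keeps the truncated rate in its control state and the excess in that counter. Reachability for such systems is decidable [22, 9], so the required test is effective. ∎

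With rate $1$ and $\kappa=0$, this gives the optimal makespan as a function of all the durations. By Proposition 3.2(a), linear rates cannot be replaced by arbitrary Presburger-definable ones.

## 7. Case study

Consider an oven that bakes a batch of any size while a watchdog must be serviced. Initially only the place $\mathit{open}$ is marked.

| Transition | Consumes | Produces | Interval | Cost |
|---|---|---|---|---|
| load | open | open, batch | $[0,\infty)$ | $-g$ |
| buy | open | open, credit | $[0,\infty)$ | $k$ |
| start | open | oven, alive | $[0,\infty)$ | $0$ |
| bake | oven | end | $[a,\infty)$ | $0$ |
| kick | alive, credit | alive | $[0,b]$ | $0$ |
| fail | alive | nothing | $[0,b]$ | $0$ |

The goal is to mark $\mathit{end}$ and $\mathit{alive}$. The rate is $r\,m(\mathit{batch})$, and we assume $k,r\ge0$. Both $\mathit{batch}$ and $\mathit{credit}$ are unbounded, and costs can be negative.

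For $0<a\le h$ and $b>0$, a successful run needs at least $\lceil a/b\rceil-1$ kicks, and each loaded item contributes at best $ra-g$. Hence

$$\mathsf{Opt}=\begin{cases}-\infty&\text{if }ra-g<0,\\ k(\lceil a/b\rceil-1)&\text{otherwise.}\end{cases}$$

On $\mathcal S_K$ we have $\lceil a/b\rceil\le K$, and this has the form given by Theorem 5.4. The condition $ra-g<0$ multiplies a cost parameter by a timing parameter, so polyhedra alone cannot describe the answer.

Now fix $h$ and take the domain $a\ge1$, $b\ge0$. It is not separated, but it has no race. Its solutions are given by $a\le h$ and $b>0$. No finite set of firing sequences produces them all, since a sequence with $j$ kicks needs $b\ge a/(j+1)$. The single skeleton

$$\mathsf{burst}(\emptyset)\ \ \mathsf{flow}(\{\text{bake}\})\ \ \mathsf{fire}(\text{bake},\{\text{fail}\})$$

does. It is realisable because any number of credits can be bought in the initial burst.

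## 8. Conclusion

Over a fixed horizon and with closed intervals, parameter synthesis for time Petri nets needs neither a bound on tokens nor integer parameters. It is exactly solvable on every polyhedral domain without a race, and every race yields undecidability. On separated domains, the optimal cost is a computable function of timing and cost parameters together. For nets without upper bounds and with non-negative linear costs, the optimal cost function is computable without a horizon.

These are decidability results. They contain Petri net reachability as a special case, and we have not implemented them. Further work includes upper complexity bounds for the parametric procedures, linear cost rates on race-free domains that are not separated, and extensions to stopwatches and multi-server semantics.
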